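# Optimal Rank Bounds for Repairing Negative Probabilities in Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive state representations (PSRs) are learnable under two linear-algebraic conditions: low rank and good conditioning. Neither forces the predicted probabilities to be nonnegative, while likelihood-based learners must output a model with nonnegative probabilities. We determine the cost of this requirement. Any rank-$r$ representation with horizon $H$ and negligible negative mass can be repaired into a valid PSR of rank $H^{O(r)}$ by rounding its prediction features. Our main result is that this is optimal. For $H\ge \mathrm{poly}(r)$, we construct a well-conditioned rank-$r$ representation with negative mass $\exp(-H^{\Omega(1)})$ that is at almost maximal total variation distance from every valid PSR of rank at most $H^{cr}$. A bound exponential in $\sqrt r$ holds even without actions. Thus, a process whose dynamics matrices are nearly low rank need not be near any low-rank process. Under good conditioning, such processes remain learnable from polynomially many episodes if the output may have high rank.

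## 1 Introduction

Sequential decision-making under partial observability is statistically hard in general, and much of its theory looks for structure that makes it tractable. Predictive state representations (Littman et al., 2001) provide a broad structure of this kind. They require the matrices of probabilities indexed by histories and futures to have low rank. With a conditioning assumption, this yields polynomial sample complexity (Zhan et al., 2022; Liu et al., 2023; Chen et al., 2023).

Huang et al. (2023) give an algorithm, PSR-UCB, that returns one low-rank model whose trajectory law is accurate under every policy. It fits the model by constrained maximum likelihood, divides by the fitted probabilities to form prediction features, and averages a bonus under the fitted law. These steps need a *valid* model, meaning one with nonnegative probabilities. In contrast, the rank and conditioning assumptions make equal sense for signed models.

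The distinction matters as soon as the low-rank assumption is only approximate. A low-rank approximation of a true process may be slightly negative. Clipping it restores validity but can destroy the rank, and mixing it with noise causes errors that accumulate over the horizon. One might hope that a more careful correction avoids both effects. This leads to our main question:

> *Q1: If a well-conditioned low-rank representation has negligible negative mass, what rank does a nearby valid PSR need?*

A large answer would mean that low-rank PSRs fail to approximate some processes that satisfy the structural assumptions up to negligible error. We therefore also ask:

> *Q2: Can these processes still be learned with accuracy under all policies?*

**Main Contributions:**

- We answer Q1 up to a constant in the exponent. For $H\ge\mathrm{poly}(r)$, the worst-case rank is $H^{\Theta(r)}$ (Theorems 1 and 2). The lower bound holds with negative mass $\exp(-H^{\Omega(1)})$, a single core action, and an allowed error close to the maximum possible.
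- For binary sequences without actions, we show that negative mass $H^{-p}$ can force rank $H^{\Omega(\sqrt r/p)}$ (Theorem 3).
- We answer Q2 positively by adapting standard confidence-set arguments to signed models (Theorem 4).
- Technically, we show that a low-rank function cannot be large on a certain exponentially rare set of trajectories without being comparably large under some policy. The proof loses only a factor $1+o(1)$ for each independent coincidence that defines the set.

## 2 Related Work

**Learning PSRs.** The guarantees cited above assume that the environment is a valid PSR in the learner's class. Our hard instances lie outside that assumption and do not contradict them. Spectral methods (Hsu et al., 2012) and approximate minimization of weighted automata (Balle et al., 2017) produce signed models. Zhao and Poupart (2014) document how often negative predictions occur in practice.

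**The negative probability problem.** The difficulty of ensuring validity goes back at least to Jaeger (2000); see Srinivasan et al. (2020) for an overview. One line of work shows that checking validity is undecidable or NP-hard (Denis and Esposito, 2004; Kliesch et al., 2014). Another studies formats that are nonnegative by construction and the cost of converting to them (Bailly, 2011; De las Cuevas et al., 2013; Glasser et al., 2019). The separations in that second line start from an object that is already valid and of low rank. Our lower bound applies to every valid model, however it is parametrized and whether or not its validity can be certified. We know of no earlier superpolynomial bound of this kind.

**Techniques.** Our upper bound follows the idea of grid approximations of beliefs (Lovejoy, 1991). Pairing a low-rank matrix with a function of an inner product that has small spectral norm is a standard method in communication complexity (Razborov, 2003; Sherstov, 2011). Having an untrusted party replay the input is an idea from annotated data streams (Chakrabarti et al., 2009). Theorem 4 combines the error decomposition of Liu et al. (2023) with the estimator of Yatracos (1985).

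## 3 Preliminaries

**Problem Setting.** The observation set $\mathcal O$ and action set $\mathcal A$ are finite. A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$ and a future is $\omega_h=(o_{h+1},a_{h+1},\dots,o_H,a_H)$. For a history-dependent policy $\pi$, let $\pi(\omega_h)$ be the product of its action probabilities along $\omega_h$. For a real function $v$ of futures, put

$$\|v\|_\pi=\sum_{\omega_h}\pi(\omega_h)|v(\omega_h)|,\qquad 
\|v\|=\max_\pi\|v\|_\pi=\sum_{o_{h+1}}\max_{a_{h+1}}\cdots\sum_{o_H}\max_{a_H}|v(\omega_h)|. \tag{1}$$

**Definition 1 (Signed process).** A *signed process* is a real function $F$ of histories such that $F(\emptyset)=1$, the value $F(\tau,o,a)$ does not depend on $a$, and $\sum_oF(\tau,o,a)=F(\tau)$. It is *valid* if $F\ge0$. Let $V_h$ be the row space of the dynamics matrix $[F(\tau_h,\omega_h)]$. The *rank* of $F$ is $\max_h\dim V_h$.

For a valid process, $F(\tau_h)$ is the probability of the observations given the actions. For valid $P$ and $Q$, the quantity $\|P-Q\|\in[0,2]$ is the largest total variation distance over all policies, in the normalization of Huang et al. (2023).

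Each $v\in V_h$ has a mass $\phi(v)=\sum_\omega\pi(\omega)v(\omega)$ that does not depend on $\pi$. Its *negative mass* is

$$\mathrm{neg}(v)=\max_\pi\sum_\omega\pi(\omega)\max\{-v(\omega),0\}=\tfrac12\big(\|v\|-\phi(v)\big).$$

In particular, $\mathrm{neg}(F)\le\|F-P\|$ for every valid $P$.

**Predictive State Representation.** A *test* $q$ is an initial segment of a future. For $v\in V_h$, the value $v(q)$ is obtained by summing out the later observations. Fix sets $\mathcal Q_h$ of at most $d$ *core tests*, where $\mathcal Q_H$ consists of the empty test.

**Definition 2 (Well-conditioned signed PSR).** A signed process is *$\gamma$-well-conditioned* if $\gamma\|v\|\le\sum_{q\in\mathcal Q_h}|v(q)|$ for all $h$ and all $v\in V_h$.

This is Assumption 1 of Huang et al. (2023), restricted to the span of the prediction features. Proposition 1 shows that it gives the usual PSR operators, which satisfy the unrestricted assumption with constant $\gamma/r$.

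**Notations.** The letters $c,C$ denote positive absolute constants. We write $v(o,a,\cdot)$ for the function obtained by fixing the first arguments of $v$, and $t_+=\max\{t,0\}$.

## 4 Repairing Predictive State Representations

### 4.1 Algorithm

A normalized row $F(\tau_h,\cdot)/F(\tau_h)$ is the prediction feature of $\tau_h$, extended from the core tests to all futures. The repair tracks a rounded copy of this row. Let

$$\mathcal K_h=\{v\in V_h:\phi(v)=1,\ \|v\|\le2\},$$

and let $\mathcal N_h$ be a maximal $\eta$-separated subset of $\mathcal K_h$.

**Algorithm 1 (Repair by rounding).** Start from $v=F$. For $h=1,\dots,H$:

1. Put $p(o)=\phi(v(o,a,\cdot))$, which does not depend on $a$. Call $o$ *safe* if $p(o)>0$ and $v(o,a,\cdot)/p(o)\in\mathcal K_h$ for every $a$.
2. If no observation is safe, emit a fixed symbol for the rest of the episode. Otherwise emit a safe $o$ with probability proportional to $p(o)$.
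3. Receive $a$, and replace $v$ by a point of $\mathcal N_h$ nearest to $v(o,a,\cdot)/p(o)$.

### 4.2 Theoretical Results

**Theorem 1.** *For every signed process $F$ of rank at most $r$ and every $\epsilon\in(0,1]$, there is a valid $Q$ of rank at most $(30H/\epsilon)^r$ with $\|Q-F\|\le12\,\mathrm{neg}(F)+\epsilon$.*

The main theorem shows that no repair does substantially better.

**Theorem 2.** *For all $r\ge C$ and $H\ge r^C$, there are a signed process $F$ and a valid process $P$, with $|\mathcal A|=3$ and $|\mathcal O|\le r$, such that:*

1. *$F$ has rank at most $r$. It is $\frac1{3r}$-well-conditioned for the core tests $(o,a^\star,o')$, truncated at the horizon, where $a^\star$ is one fixed action.*
2. *$\|F-P\|\le e^{-H^c}$. In particular, $\mathrm{neg}(F)\le e^{-H^c}$.*
3. *Every valid $Q$ of rank at most $H^{cr}$ satisfies $\|Q-P\|\ge2-e^{-H^c}$.*

Three remarks help interpret this result. **First,** Algorithm 1 outputs a finite-state machine. In the worst case, allowing arbitrary valid PSRs improves only the constant in the exponent. **Second,** every dynamics matrix of $P$ is extremely close to rank $r$, and one well-conditioned representation achieves all these approximations. Yet a learner that outputs a valid PSR of polynomial rank has almost maximal model error on $P$, whatever its sample size. **Third,** the theorem concerns the existence of a repair. If $F$ accurately estimates a valid low-rank process, then that process is itself a repair, and the theorem does not apply.

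*Proof Sketch of Theorem 2.* **(a) A rare negative event.** In each of many blocks, the environment shows random integer vectors $x,z$ of dimension $\Theta(r)$, and the agent names a grid point $y$. The last observation has weight proportional to $\sum(\langle x,z\rangle-y)^2$ minus a small threshold. This is negative only if every inner product falls unusually near the grid. The agent must also replay $x,z$, which lets the square be computed in rank $O(r)$.

**(b) Low rank cannot resolve the grid.** A function of rank $H^{cr}$ correlates only with very low frequencies of $\langle x,z\rangle$. Its average near the grid can therefore be interpolated from averages that a policy can realize, with coefficients of total size $1+o(1)$. Any correction that cancels the negativity is then visible to some policy.

**(c) Repetition.** Polynomially many rounds turn this difference into almost maximal distance.

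A large gap persists without actions, which is the classical setting of weighted automata and observable operator models.

**Theorem 3.** *For all integers $p\ge1$, $r\ge Cp^2$ and $H\ge r^{Cp}$, there are a signed process $F$ of rank at most $r$ and a valid $P$, with $|\mathcal A|=1$ and $|\mathcal O|=2$, such that $\|F-P\|\le H^{-p}$ and every valid $Q$ of rank at most $H^{c\sqrt r/p}$ satisfies $\|Q-P\|\ge2-H^{-p}$.*

The proofs are in Appendices B–E. We have not optimized the constants.

## 5 Learning Nearly Low-Rank Processes

### 5.1 Algorithm

Let $\mathcal S$ be the class of signed processes of rank at most $r$ and norm at most $2$ that are $\gamma$-well-conditioned for known core tests. Let $\mathcal E$ consist of the events $\{\tau_H:G(\tau_H)>G'(\tau_H)\}$ with $G,G'\in\mathcal S$.

For a policy $\pi$, the exploration policy $\pi^{\exp}$ draws $h\in\{0,\dots,H\}$ uniformly. It follows $\pi$ before step $h$, acts uniformly at step $h$ if $h\ge1$, and then executes a uniformly chosen test in $\mathcal Q_h$.

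**Algorithm 2 (Signed estimation with final clipping).** The inputs are $\epsilon,\eta,N$. Start from $\mathcal B=\mathcal S$.

1. While some $F,F'\in\mathcal B$ and $\pi$ satisfy $\|F-F'\|_\pi>\epsilon/(4H)$, collect $N$ episodes with $\pi^{\exp}$. Delete every model whose weight on some event in $\mathcal E$, under $\pi^{\exp}$, differs from the empirical frequency by more than $2\eta$.
2. Take any $F\in\mathcal B$. Output the process $\hat P(o\mid\tau)\propto F(\tau,o)_+$, using the uniform distribution if all these weights vanish.

### 5.2 Theoretical Results

**Theorem 4.** *There is a polynomial $q=\mathrm{poly}(r,d,|\mathcal O|,|\mathcal A|,H,1/\gamma,1/\epsilon)$ with the following property. Suppose the environment $P$ satisfies $\|P-F^*\|\le1/q$ for some $F^*\in\mathcal S$. For suitable $\eta$ and $N$, with probability at least $1-\delta$, Algorithm 2 uses at most $q\log(2/\delta)$ episodes and returns $\hat P$ with $\|\hat P-P\|\le\epsilon$.*

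The output is valid and is specified by polynomially many real parameters. For large $H$, the theorem applies to the process of Theorem 2, on which this output necessarily has rank greater than $H^{cr}$. We make no claim of computational efficiency. The proof is in Appendix F.

## 6 Conclusion

We showed that removing a negligible amount of negative probability from a rank-$r$ PSR can require rank $H^{\Theta(r)}$, so rounding the prediction features is optimal up to the constant in the exponent. Being nearly low rank and being near a low-rank process are therefore different assumptions. With good conditioning, the weaker one suffices for polynomial sample complexity. Without actions, it remains open whether the exponent $\sqrt r$ can be raised to $r$, and whether the negative mass can be made exponentially small.

---

# Supplementary Materials

## A Properties of Signed PSRs

If $v\in V_h$, then $v(o,a,\cdot)\in V_{h+1}$, and (1) gives

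$$\|v\|=\sum_o\max_a\|v(o,a,\cdot)\|,\qquad \mathrm{neg}(v)=\sum_o\max_a\mathrm{neg}(v(o,a,\cdot)). \tag{2}$$

If $u$ and $v$ depend on consecutive segments of a trajectory, then $\|u\otimes v\|=\|u\|\,\|v\|$.

**Proposition 1.** *Let $F$ be $\gamma$-well-conditioned of rank at most $r$, and put $\psi(\tau_h)=(F(\tau_h,q))_{q\in\mathcal Q_h}$. There are linear maps $L_h:\mathbb R^{\mathcal Q_h}\to V_h$ and matrices $M_h(o,a)$ with*

$$\|L_hx\|\le\tfrac r\gamma\|x\|_1,\qquad L_h\psi(\tau_h)=F(\tau_h,\cdot),$$

$$\psi(\tau_h)=M_h(o_h,a_h)\psi(\tau_{h-1}),\qquad L_hM_h(o,a)x=(L_{h-1}x)(o,a,\cdot).$$

**Proof.** The map $v\mapsto(v(q))_{q\in\mathcal Q_h}$ is injective on $V_h$, and its inverse has norm at most $1/\gamma$. Let $L_h$ be a projection onto its image of $\ell_1$-norm at most $r$ (Lemma 7(a)), followed by this inverse. Let $M_h(o,a)x$ be the vector of core test values of $(L_{h-1}x)(o,a,\cdot)\in V_h$. All four statements follow. ∎

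## B Proof of Theorem 1 (for Repair by Rounding)

If $\mathrm{neg}(F)>1/2$, then any valid $Q$ satisfies $\|Q-F\|\le2+2\,\mathrm{neg}(F)\le12\,\mathrm{neg}(F)$. So assume $F\in\mathcal K_0$, and take $\eta=\epsilon/(7H)$.

By Lemma 7(b), Algorithm 1 has at most $(1+4/\eta)^r+1\le(30H/\epsilon)^r$ states at each step. Each row of a dynamics matrix is a multiple of the future law of one state. This proves the rank bound.

For $v\in\mathcal K_h$, let $Q_v$ be the law generated from $v$, and put $\epsilon_h=7(H-h)\eta\le1$. We prove by backward induction that

$$\|Q_v-v\|\le12\,\mathrm{neg}(v)+\epsilon_h.$$

At $h=H$, both $Q_v$ and $v$ equal $1$. For $h<H$, write $v_{oa}=v(o,a,\cdot)$ and $b=\sum_{o\text{ unsafe}}\max_a\|v_{oa}\|$. An unsafe $o$ has $\max_a\|v_{oa}\|\ge2p(o)$. Hence

$$b\le4\sum_{o\text{ unsafe}}\max_a\mathrm{neg}(v_{oa}). \tag{3}$$

If no observation is safe, then $b=\|v\|\ge1$, and the error is at most $2b\le8\,\mathrm{neg}(v)$.

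Otherwise let $s=\sum_{o\text{ safe}}p(o)$, so that $|s-1|\le b$. Rounding $v_{oa}/p(o)$ to $v'$ changes its negative mass by at most $\eta/2$. The induction hypothesis therefore gives

$$\|Q_{v'}-v_{oa}/p(o)\|\le12\,\mathrm{neg}(v_{oa})/p(o)+\epsilon_h.$$

Summing over observations,

$$\|Q_v-v\|\le b+|1-s|+s\epsilon_h+12\sum_{o\text{ safe}}\max_a\mathrm{neg}(v_{oa}).$$

The first three terms total at most $3b+\epsilon_h$. Equations (2) and (3) complete the induction. ∎

## C General Lower Bound Analysis

Fix $n\ge1$ and powers of two $K\ge\max\{128,2n\}$ and $B\ge K^5$. The vectors $x,z$ range over $\{0,\dots,B-1\}^n$, expectations over them are uniform, and $g=\langle x,z\rangle$.

Let $\rho$ be the law of a sum of $n$ independent uniform elements of $\{0,\dots,BK^2-1\}$. It is supported in $[0,BK^3]$. For finitely supported $\chi:\mathbb Z\to\mathbb R$, write $\hat\chi(\theta)=\sum_k\chi(k)e^{-i\theta k}$. Call $\chi$ *admissible* if

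$$\|\chi\|_1\le K\qquad\text{and}\qquad|1-\hat\chi(\theta)|\le K^{-n}\ \text{ for }|\theta|\le K^5/B^2.$$

The first lemma says that product functions cannot distinguish $\rho$ from $\rho*\chi$.

**Lemma 1.** *Let $|\alpha|,|\beta|\le1$. Then*

$$\big|\mathbb E\,\alpha(x)\beta(z)e^{i\theta g}\big|\le K^{-n}\qquad\text{for }K^5/B^2\le|\theta|\le1/B. \tag{4}$$

*If $\chi$ is admissible and $\zeta=\rho-\rho*\chi$, then $|\mathbb E\,\alpha(x)\beta(z)\zeta(g-y)|\le K^{2-n}$ for every integer $y$.*

**Proof.** Let $A=(e^{i\theta st})_{0\le s,t<B}$. The matrix $(e^{i\theta g})_{x,z}$ is $A^{\otimes n}$, so the left side of (4) is at most $(\|A\|_{\rm op}/B)^n$.

For $0<|\theta|\le1/B$, an entry of $AA^*$ at distance $k\ge1$ from the diagonal is a geometric sum. Its modulus is at most

$$\min\{B,\pi/(|\theta|k)\}\le\sqrt{\pi B/(|\theta|k)}.$$

Summing a row gives $\|A\|_{\rm op}^2\le B+4B\sqrt{\pi/|\theta|}\le9B/\sqrt{|\theta|}$. In the range of (4), it follows that $\|A\|_{\rm op}/B\le3K^{-5/4}\le1/K$.

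For the second claim, Fourier inversion bounds the expectation by

$$\sup_{|\theta|\le\pi}\ |\hat\rho(\theta)|\cdot|1-\hat\chi(\theta)|\cdot\big|\mathbb E\,\alpha(x)\beta(z)e^{i\theta g}\big|.$$

The three factors are always at most $1$, $K^2$ and $1$. For $|\theta|\le K^5/B^2$, the second is at most $K^{-n}$. In the range of (4), the third is at most $K^{-n}$. For $|\theta|\ge1/B$, the first is at most $(\pi/(BK^2|\theta|))^n\le K^{-n}$. ∎

Next consider functions of a sequence of letters, each marked *observed* or *played*. As in (1), the norm sums over observed letters and maximizes over played letters, in order. The rank at a cut is the rank of the matrix indexed by prefixes and suffixes. Restricting a function of trajectories to a subset of the symbols at each position increases neither its norm nor its ranks.

**Lemma 2.** *Let $v(x,z,x',z',y,\omega)$ have rank at most $R$ at the cuts after $x$, $z$ and $x'$. Here $x,z$ are observed, while $x',z'\in\{0,\dots,B-1\}^n$ and $y\in\mathcal Y\subset\mathbb Z$ are played. There are sets $X,Z$, each of density at least $1-K^{-2}$, such that, for $\zeta$ as in Lemma 1,*

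$$\Big\|\sum_{x\in X,\,z\in Z,\,y\in\mathcal Y}\zeta(g-y)\,v(x,z,x,z,y,\cdot)\Big\|\le|\mathcal Y|\,R^4K^{6-n}\,\|v\|.$$

**Proof.** Assume $\|v\|=1$. Take Auerbach bases $(u^1_i)$, $(u^2_j)$, $(u^3_k)$ of the three row spaces (Lemma 7(a)), and expand

$$v(x,\cdot)=\sum_ia_i(x)u^1_i,\qquad u^1_i(z,\cdot)=\sum_jb_{ij}(z)u^2_j,\qquad u^2_j(x',\cdot)=\sum_kc_{jk}(x')u^3_k.$$

Then $|a_i(x)|\le\|v(x,\cdot)\|$ and $|b_{ij}(z)|\le\|u^1_i(z,\cdot)\|$. Since $x',z',y$ are played, we also have $|c_{jk}(x')|\le1$ and $\|u^3_k(z',y,\cdot)\|\le1$.

Since $x,z$ are observed, $\sum_x\|v(x,\cdot)\|=1$ and $\sum_z\sum_i\|u^1_i(z,\cdot)\|\le R$. By Markov's inequality, the sets

$$X=\{x:\|v(x,\cdot)\|\le K^2B^{-n}\},\qquad Z=\Big\{z:\sum_i\|u^1_i(z,\cdot)\|\le RK^2B^{-n}\Big\}$$

have the required density.

Apply a linear functional $\xi$ of norm one to the sum in the statement. The result is a sum of at most $|\mathcal Y|R^3$ terms of the form

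$$\sum_{x\in X,\,z\in Z}\big[a_i(x)c_{jk}(x)\big]\,\big[b_{ij}(z)\,\xi(u^3_k(z,y,\cdot))\big]\,\zeta(g-y).$$

By Lemma 1, each has modulus at most $RK^4\cdot K^{2-n}$. ∎

The last lemma amplifies a small gap.

**Lemma 3.** *Let $F_0$ be signed and $P_0$ valid, with $\|F_0-P_0\|\le2\delta_0$. Suppose every valid $Q_0$ of rank at most $R$ has $\|Q_0-F_0\|\ge\epsilon_0$, where $\epsilon_0\ge4\delta_0$. Let $F=F_0^{\otimes T}$ and $P=P_0^{\otimes T}$, possibly followed by deterministic steps, where $2T\delta_0\le1$. Then $\|F-P\|\le4T\delta_0$, and every valid $Q$ of rank at most $R$ satisfies*

$$\|Q-P\|\ge2-4e^{-T\epsilon_0^2/32}.$$

**Proof.** Expanding the product gives $\|F-P\|\le(1+2\delta_0)^T-1\le4T\delta_0$.

Condition $Q$ on a history of positive probability at the start of round $j$. The law of that round is valid and has rank at most $R$, so its distance from $P_0$ is at least $\epsilon_0/2$. Hence there are a policy for the round and an event $E_j$ whose probability under this law exceeds its probability $p_j$ under $P_0$ by at least $\epsilon_0/4$. On histories of $Q$-probability zero, choose them arbitrarily.

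Concatenate these policies, and let $S=\sum_j(\mathbf 1_{E_j}-p_j)$. Its increments have conditional mean zero under $P$ and at least $\epsilon_0/4$ under $Q$. By Lemma 7(c), the test $S\ge T\epsilon_0/8$ errs with probability at most $e^{-T\epsilon_0^2/32}$ under either process. ∎

## D Proof of Theorem 2 (for Well-Conditioned PSRs)

Assume $r\ge8000$ and $H\ge r^{117}$. Let $n=\lfloor r/40\rfloor\ge200$, and let $K$ be the largest power of two with $K^{117}\le H$. Then $K>r/2$. Set

$$B=K^{14},\qquad\Delta=K^{19},\qquad\mathcal Y=\Delta\mathbb Z\cap[-2K^{29},2K^{29}).$$

### D.1 Step 1: Construction of One Round

A round consists of $K$ blocks and one last step. The actions are $0$, $1$ and a probe $a^\star$. We first describe the round when the probe is not used.

In each block, the environment emits uniform bits encoding $x$ and then $z$, and ignores the actions. It then emits zeros while the actions encode $x'$, $z'$ and $y\in\mathcal Y$, in that order. Each number is an affine function of its bits. With $g'=\langle x',z'\rangle$, the block has penalty

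$$\ell=(g-y)(g'-y)+10K^{58}\big(\|x-x'\|_2^2+\|z-z'\|_2^2\big).$$

We have $|g-y|,|g'-y|\le3K^{29}$. Thus $\ell=(g-y)^2$ if $(x',z')=(x,z)$, and $\ell\ge K^{58}$ otherwise. In all cases $0\le\ell\le11K^{87}$. The last observation is $1$ with weight $f$ and $0$ with weight $1-f$, where

$$f=K^{-89}\Big(\sum_{i=1}^K\ell_i-2K^{35}\Big)\in[-1,1].$$

**The rank of $f$.** Consider any cut, including one between an observation and an action. Each number is a function of the prefix plus a function of the suffix, so $g$ and $g'$ have rank at most $4n$. The quantities $g,g',y$ depend on disjoint intervals, and the cut splits at most one of them. Hence $gg'$, $gy$ and $g'y$ each have rank at most $4n$. Each of the $2n+1$ remaining squares has rank at most $3$. The other blocks and the constant add at most $2$. So $f$ has rank at most $r_0=19n$.

**The probe.** At each cut, equip the row space of $f$ with the supremum norm. Let $\kappa(u)\in\mathbb R^{r_0}$ be the coordinates of $u$ in an Auerbach basis, padded with zeros. Then

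$$\|\kappa(u)\|_\infty\le\|u\|_\infty\le\|\kappa(u)\|_1. \tag{5}$$

Suppose $a^\star$ is first played before the last step, after a prefix with row $u=f(\text{prefix},\cdot)$. The next observation is $(i,\pm)$ with probability $(1\pm\kappa_i(u))/(2r_0)$, for $1\le i\le r_0$. All remaining observations of the round are $\bot$.

This defines a signed process $F_0$ with $2r_0+3\le r$ observations. Let $P_0$ be the valid process obtained by using $f_+$ in place of $f$ for the last observation.

**Lemma 4.** *$F_0$ has rank at most $40n$ and is $1/(3r_0)$-well-conditioned for the tests $(o,a^\star,o')$. Moreover, $\|F_0-P_0\|\le2\delta_0$ with $\delta_0=(2/3)^K$.*

**Proof.** Up to scaling, the row of a history without a probe is a linear function of $(1,u)$. The same holds for a history whose last action is the first probe. All other rows are multiples of the all-$\bot$ process. The rank is therefore at most $2(r_0+1)+1\le40n$.

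Take $v\in V_h$. If at most one step remains, the truncated tests give $\|v\|$ exactly. Otherwise fix the next observation $o$. The function $v(o,\cdot)$ is $\beta$ times the all-$\bot$ process plus a combination of unprobed rows. The latter is described by the corresponding combination $(\alpha,u)$ of the pairs above. By (5),

$$\sum_{o'}|v(o,a^\star,o')|=|\beta|+\frac1{r_0}\sum_i\max\{|\alpha|,|\kappa_i(u)|\}\ge|\beta|+\max\{|\alpha|,\|u\|_\infty/r_0\}.$$

Under any policy, the unprobed part emits uniform or deterministic bits until a probe or the last step. The weights of the following observation have absolute sum at most $|\alpha|+2\|u\|_\infty$. Hence

$$\max_a\|v(o,a,\cdot)\|\le|\beta|+|\alpha|+2\|u\|_\infty\le3r_0\sum_{o'}|v(o,a^\star,o')|.$$

Summing over $o$ proves the conditioning bound.

Finally, if $f<0$, then every block has a correct replay and $|g-y|<K^{18}=\Delta/K$. This forces $\cos(2\pi g/\Delta)>0.99$ in every block. By (4), $\mathbb E\cos(2\pi g/\Delta)\le K^{-n}$. Markov's inequality for $1+\cos(2\pi g/\Delta)$ bounds the probability in one block by $2/3$. These events depend only on the emitted bits and are independent across blocks. Since $|f|\le1$, the last claim follows. ∎

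### D.2 Step 2: An Interpolation Kernel

We need an admissible kernel that is spread evenly over the residues modulo $\Delta$ and has almost no cancellation.

**Lemma 5.** *There is an admissible $\chi$ such that $\mu=\rho*\chi$ satisfies, for all $x,z$,*

$$\Delta\sum_{y\in\mathcal Y}\mu(g-y)=1,\qquad\Delta\sum_{y\in\mathcal Y}|\mu(g-y)|\le1+2K^{-2}.$$

**Proof.** Let $\lambda_{-n},\dots,\lambda_n$ be the Lagrange basis polynomials for the nodes $-n,\dots,n$. Let $w=K^{22}$, write $\mathbf 1_k$ for the unit mass at $k$, and set

$$\chi=\frac1\Delta\sum_{s=0}^{\Delta-1}\sum_{j=-n}^n\lambda_j(-s/w)\,\mathbf 1_{s+jw}.$$

For $|t|\le\Delta/w=K^{-3}$, we have $\lambda_0(t)=\prod_{i=1}^n(1-t^2/i^2)\in[0,1]$. For $j\ne0$,

$$|\lambda_j(t)|=\frac{|t|\prod_{i=1}^n(i^2-t^2)}{|t-j|\,(n+j)!\,(n-j)!}\le2|t|.$$

Thus $\sum_j\lambda_j(t)=1$ and $\sum_j|\lambda_j(t)|\le1+2K^{-2}$.

Because $\Delta$ divides $w$, the kernel $\chi$ gives each residue class modulo $\Delta$ mass $1/\Delta$ and absolute mass at most $(1+2K^{-2})/\Delta$. Convolution with $\rho$ preserves both properties. The support of $\mu$ lies in $[-B^2,B^2]$, so $\mathcal Y$ contains every multiple $y$ of $\Delta$ with $\mu(g-y)\ne0$. This gives the two displayed claims.

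For admissibility, interpolate the function $t\mapsto e^{-i\theta(s+tw)}$ at $t=-s/w$, where it equals $1$. The Lagrange remainder formula, applied to the real and imaginary parts, gives

$$|1-\hat\chi(\theta)|\le2K^{-3}\frac{(n!)^2}{(2n+1)!}(w|\theta|)^{2n+1}.$$

For $|\theta|\le K^5/B^2=K^{-23}$, this is at most $K^{-n}$. ∎

### D.3 Step 3: Every Low-Rank Repair Is Visible

**Lemma 6.** *Every valid $Q_0$ of rank at most $K^{n/6}$ satisfies $\|Q_0-F_0\|\ge K^{-55}$.*

**Proof.** Restrict $Q_0-F_0$ to trajectories that use only bits, have all ignored actions and filler observations equal to $0$, and have last observation $1$. Call the restriction $v_0$. It is a function of $K$ blocks $(x,z,x',z',y)$. Its ranks are at most $R=K^{n/5}$, and $\|v_0\|\le\|Q_0-F_0\|$.

We remove the blocks one at a time. Given $v_{i-1}$, take $X,Z$ from Lemma 2 and define

$$\nu_i(x,z,y)=\Delta\,\rho(g-y)\,\mathbf 1_X(x)\mathbf 1_Z(z)\ge0,\qquad v_i=\sum_{x,z,y}\nu_i(x,z,y)\,v_{i-1}(x,z,x,z,y,\cdot).$$

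Rows of $v_i$ are linear combinations of rows of $v_{i-1}$, so the ranks remain at most $R$.

Write $\rho=\mu+\zeta$ with $\mu$ from Lemma 5. The contribution of $\mu$ to $v_i$ has norm at most

$$(1+2K^{-2})\sum_{x,z}\max_y\|v_{i-1}(x,z,x,z,y,\cdot)\|\le(1+2K^{-2})\|v_{i-1}\|.$$

By Lemma 2, the contribution of $\zeta$ has norm at most

$$\Delta|\mathcal Y|R^4K^{6-n}\|v_{i-1}\|=4K^{35-n/5}\|v_{i-1}\|\le K^{-2}\|v_{i-1}\|.$$

The final value $v_K$ is a scalar, and we obtain

$$|v_K|\le(1+3K^{-2})^K\|v_0\|\le2\|Q_0-F_0\|. \tag{6}$$

The same decomposition, with Lemmas 1 and 5, gives

$$\mathbb E_{x,z}\sum_y\nu_i(x,z,y)\ge(1-K^{-2})^2-4K^{31-n}\ge1-3K^{-2}. \tag{7}$$

Now $v_K$ is the sum of $Q_0-F_0$ against the nonnegative weights $\prod_i\nu_i$. The contribution of $Q_0$ is nonnegative because $Q_0$ is valid. On the support of the weights, every replay is correct and $0\le g-y\le BK^3=K^{17}$. So $\sum_i\ell_i\le K^{35}$ and $f\le-K^{-54}$ there. On these trajectories, $F_0$ equals $f$ times the uniform probability of the observed vectors. By (7),

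$$v_K\ge K^{-54}(1-3K^{-2})^K\ge K^{-54}/2.$$

Combining this with (6) proves the lemma. ∎

### D.4 Proof of Theorem 2

Apply Lemma 3 with $\epsilon_0=K^{-55}$, $\delta_0=(2/3)^K$ and $T=K^{112}$. A round has at most $K^5$ steps, so $T$ rounds fit in the horizon. Since $K\ge4096$, we have $T\delta_0\le e^{-K/6}$. Therefore

$$\|F-P\|\le4e^{-K/6},\qquad\|Q-P\|\ge2-4e^{-K^2/32}$$

for every valid $Q$ of rank at most $K^{n/6}$. As $K\ge H^{1/234}$, items 2 and 3 follow for a small absolute constant $c$.

Each row of $F$ is a multiple of a row of $F_0$ tensored with the remaining rounds, which together have mass $1$ and norm at most $2$. So the rank is at most $40n\le r$, and the conditioning constant is at least $1/(6r_0)\ge1/(3r)$. This proves item 1. ∎

## E Proof of Theorem 3 (for Processes without Actions)

Let $m=100p$ and $n=\lfloor\sqrt{r/20}\rfloor$. Let $K$ be the largest power of two with $K^{23m}\le H$, and put $B=K^m$. For large $C$, we have $n\ge30m$ and $K\ge2n$. Let $\mathcal Y=\mathbb Z\cap[-2KB^2,2KB^2)$.

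**Construction.** A round has $m$ blocks. Each consists of uniform bits encoding $x$, $z$ and $y\in\mathcal Y$. The last observation is $1$ with weight

$$f=\frac{\sum_{i=1}^m(g_i-y_i)^2-2mB^2K^6}{9mK^2B^4}\in[-1,1],$$

and $0$ with weight $1-f$. The resulting $F_0$ has rank at most $(4n+2)^2+3\le r$. Define $P_0$ using $f_+$.

If $f<0$, then $|g_i-y_i|\le BK^4$ for every $i$. Each of these independent events has probability at most $K^3/B$. Hence $\|F_0-P_0\|\le2\delta_0$ with $\delta_0=K^{-m(m-3)}$.

**Kernel.** Let $w=B^2/K^6$ and

$$\chi=\frac1w\sum_{s=1}^w\ \sum_{0<|j|\le n}(-1)^{j+1}\frac{\binom{2n}{n+j}}{\binom{2n}{n}}\,\mathbf 1_{js}.$$

The binomial theorem gives

$$1-\hat\chi(\theta)=\binom{2n}{n}^{-1}\frac1w\sum_{s=1}^w\big(2\sin(s\theta/2)\big)^{2n},$$

which is at most $K^{-2n}$ for $|\theta|\le K^5/B^2$. Also $\|\chi\|_1\le2n$, so $\chi$ is admissible. Moreover, $\|\rho*\chi\|_\infty\le\|\chi\|_\infty\le2n/w\le K^7/B^2$.

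**One round.** Let $Q_0$ be valid of rank at most $K^{n/6}$. Let $v_0$ be $Q_0-F_0$ restricted to last observation $1$. Its ranks are at most $R=K^{n/5}$.

Lemma 2 applies to a function $v_{i-1}$ of the remaining blocks after we insert unused letters $x',z'$ in its first block and regard that block's $y$ as played. This does not increase the norm. With the resulting sets $X,Z$, put

$$\nu_i=|\mathcal Y|\,\rho(g-y)\mathbf 1_X(x)\mathbf 1_Z(z),\qquad v_i=\sum_{x,z,y}\nu_i\,v_{i-1}(x,z,y,\cdot).$$

Splitting $\rho=\rho*\chi+\zeta$ gives

$$\|v_i\|\le\big(|\mathcal Y|K^7/B^2+|\mathcal Y|^2R^4K^{6-n}\big)\|v_{i-1}\|\le(4K^8+1)\|v_{i-1}\|\le K^9\|v_{i-1}\|.$$

The uniform mean of $\nu_i$ is the density of $X\times Z$, which is at least $1-2K^{-2}$. On the support of $\prod_i\nu_i$, we have $f\le-K^4/(9B^2)\le-2B^{-2}$. Since $Q_0\ge0$, it follows as in Lemma 6 that $v_m\ge B^{-2}$. Therefore

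$$\|Q_0-F_0\|\ge K^{-9m}B^{-2}=K^{-11m}.$$

**Repetition.** Apply Lemma 3 with $\epsilon_0=K^{-11m}$ and $T=K^{22m+5}$. A round has at most $K^5$ steps, so the rounds fit in the horizon. Both $4T\delta_0$ and $4e^{-T\epsilon_0^2/32}$ are at most $K^{-m^2/2}$. Since $H\le K^{46m}$, this is at most $H^{-p}$, and $K^{n/6}\ge H^{c\sqrt r/p}$. ∎

## F Proof of Theorem 4 (for Signed Estimation)

**Step 1: Operator errors.** For $F\in\mathcal S$, take the operators of Proposition 1. Collect the differences $\psi(\emptyset)-\psi^*(\emptyset)$ and $M_h(o,a)-M_h^*(o,a)$ in a vector $E_F\in\mathbb R^D$, where $D\le d+H|\mathcal O||\mathcal A|d^2$. For each policy, define a seminorm on $\mathbb R^D$ by

$$s_\pi(E)=\|E_0\|_1+\sum_{h=1}^H\sum_{\tau_{h-1}}\pi(\tau_{h-1})\sum_{o,a}\|E_h(o,a)\psi^*(\tau_{h-1})\|_1.$$

We claim that, for some $\Lambda\ge1$ polynomial in the model parameters,

$$\|E_F\|_\infty\le\Lambda,\quad s_\pi(E)\le\Lambda\|E\|_\infty,\quad\|F-F^*\|_\pi\le\Lambda s_\pi(E_F),\quad s_\pi(E_F)\le\Lambda\|F-F^*\|_{\pi^{\exp}}. \tag{8}$$

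The first bound holds because operator entries are at most $r/\gamma$ in modulus and initial test values are at most $2$. The second follows from $\sum_{\tau_h}\pi(\tau_h)\|\psi^*(\tau_h)\|_1\le2d$. The third follows from the norm bound on $L_h$ and the telescoping identity

$$(F-F^*)(\tau_H)=[L_0(\psi-\psi^*)(\emptyset)](\tau_H)+\sum_{h=1}^H\big[L_h(M_h-M_h^*)(o_h,a_h)\psi^*(\tau_{h-1})\big](\omega_h).$$

For the fourth, write

$$(M_h-M_h^*)(o_h,a_h)\psi^*(\tau_{h-1})=M_h(o_h,a_h)(\psi^*-\psi)(\tau_{h-1})+(\psi-\psi^*)(\tau_h).$$

The definition of $\pi^{\exp}$ gives, with $\pi(\tau_{-1})=1$,

$$\sum_{\tau_h}\pi(\tau_{h-1})\|(\psi-\psi^*)(\tau_h)\|_1\le(H+1)|\mathcal A|d\,\|F-F^*\|_{\pi^{\exp}}.$$

Apply this at steps $h$ and $h-1$, using $\pi(\tau_{h-1})\le\pi(\tau_{h-2})$ and the bound on the operator entries.

**Step 2: Estimation guarantee.** Put $\epsilon'=\epsilon/(4H)$ and $\eta=\epsilon'/(18k\Lambda^2)$. Choose $k=O(D\log(D\Lambda/\epsilon'))$ so that $2^k>(1+2k\Lambda/\eta)^D$, and take $q\ge1/\eta$.

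Events in $\mathcal E$ are defined by polynomials of degree $H+1$ in $2D$ parameters. By Lemma 7(d), a sample size $N=O((D\log(H+2)+\log(k/\delta))/\eta^2)$ makes all frequencies $\eta$-accurate in the first $k$ iterations, with probability at least $1-\delta$.

On this event $F^*$ is not deleted. A surviving $F$ differs from $F^*$ by at most $4\eta$ on the event $\{F>F^*\}$. Both have mass one, so $\|F-F^*\|_{\pi^{\exp}}\le8\eta$.

**Step 3: Termination.** Suppose the loop runs $k$ times. In iteration $i$, one of the two selected models, say $F_i$, has $\|F_i-F^*\|_{\pi_i}>\epsilon'/2$.

By the choice of $k$, two distinct subsets of $\{1,\dots,k\}$ give sums of the $E_{F_i}$ that lie within $\eta$ of each other in $\ell_\infty$. Let $i$ be the least index in their symmetric difference. Then $E_{F_i}$ is within $\eta$ of a $\{0,\pm1\}$-combination of the later vectors. The later models survived iteration $i$, so (8) gives

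$$\epsilon'/2<\Lambda s_{\pi_i}(E_{F_i})\le\Lambda(8k\Lambda\eta+\Lambda\eta)\le\epsilon'/2,$$

a contradiction. The algorithm therefore stops within $kN$ episodes, and the selected model satisfies $\|F-P\|\le2\epsilon'$.

Finally, normalizing nonnegative weights gives

$$P(\tau)\,\|\hat P(\cdot\mid\tau)-P(\cdot\mid\tau)\|_1\le2\sum_o|F(\tau,o)_+-P(\tau,o)|\le2\sum_o|F(\tau,o)-P(\tau,o)|.$$

Replacing the conditional laws one step at a time yields $\|\hat P-P\|\le2H\|F-P\|\le\epsilon$. ∎

## G Auxiliary Lemmas

We use the following standard facts.

**Lemma 7.**

(a) *(Auerbach.) Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, every $k$-dimensional subspace of a normed space is therefore the range of a projection of norm at most $k$.*

(b) *(Volume bound.) An $\eta$-separated subset of a ball of radius $2$ in a $k$-dimensional normed space has at most $(1+4/\eta)^k$ points.*

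(c) *(Azuma–Hoeffding.) If each of $T$ martingale differences lies, given the past, in an interval of length one, then their sum is at least $t\ge0$ with probability at most $e^{-2t^2/T}$.*

(d) *(Goldberg and Jerrum, 1995; Devroye and Lugosi, 2001.) Suppose each $p_\tau$ is a polynomial of degree at most $\ell$ in $D$ real variables. The events $\{\tau:p_\tau(\theta)>0\}$, for $\theta\in\mathbb R^D$, have VC dimension $O(D\log(\ell+1))$. With probability at least $1-\delta$, all their frequencies in $O((D\log(\ell+1)+\log(1/\delta))/\eta^2)$ independent samples are within $\eta$ of their probabilities.*
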